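# The Exact Accuracy of Closed-Form Estimators from Surrogate Estimating Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed-form estimator is usually a fixed formula in finitely many averages, taken over single observations, pairs or, more generally, $m$-tuples. We determine how close such an estimator can come to the maximum likelihood estimator (MLE). Fix a countable library of analytic functions and a smooth model whose unnormalized density is a formula in that library. If the gradient of the log normalizing constant solves a nonsingular system of formulas, sample means determine the MLE exactly. Otherwise, at almost every parameter, any estimator defined by a nonsingular system of formulas in square-integrable $m$-tuple averages stays at distance at least of order $n^{-m/2}$ from the MLE. This holds even when the system is solved numerically and the data are transformed arbitrarily. An explicit construction attains the rate for a large class of continuous models. In continuous exponential families the lower bound holds against every function of the sufficient statistic. For the gamma, beta, Dirichlet and von Mises families, elementary formulas in sample means are therefore inefficient at almost every parameter, pairs suffice for efficiency, and each further factor $n^{-1/2}$ of agreement requires exactly one more observation per term.

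## 1 Introduction

Likelihood equations often have a simple data-dependent part and a difficult deterministic part. For iid observations with density $q(x,\theta)/Z(\theta)$, the MLE $\hat\theta_n$ solves

$$\frac1n\sum_{i=1}^n s(X_i,\theta)=\mu(\theta),\qquad s:=\nabla_\theta\log q,\qquad \mu:=\nabla\log Z. \tag{1}$$

The function $s$ is typically elementary, whereas $\mu$ may be a digamma function, a ratio of Bessel functions or an unnamed integral.

Many estimators are designed to avoid $\mu$. Examples are score matching (Hyvärinen, 2005), noise-contrastive estimation (Gutmann and Hyvärinen, 2010), the gamma estimators of Ye and Chen (2017), and the Dirichlet estimators compared by Oikonomidis and Trevezas (2026). Efficient versions usually need an additional resource. The efficient gamma estimator of Ebner et al. (2025) involves the digamma function, and Uehara et al. (2020) use a nonparametric density estimate. Kobayashi and Wynn (2013) obtain efficient algebraic estimating equations when the mean map is already algebraic. Teplitsky and Zimmerman (2026) replace $\mu$ by a truncated expansion and bound the distance between the surrogate and exact roots as the parameter approaches a limit. They ask whether such roots can agree to higher order, and how far their rate restrictions can be relaxed.

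In this paper we find the smallest order that this distance can have, over all fixed surrogate equations built from averages over $m$-tuples.

The gamma model with unit rate illustrates the answer. Here $\psi(\hat\alpha_n)=\log G_n$, where $G_n$ is the geometric mean, and the sample mean $\bar X_n$ is within $O_{\mathbb P}(n^{-1/2})$ of $\hat\alpha_n$. For distinct $i,j$ with $X_i,X_j\in[1,e]$, put

$$V_{ij}:=\tan(\pi\log(X_iX_j)),\qquad \omega_{ij}:=(1+V_{ij}^2)(X_iX_j)^{-\bar X_n}\exp\big(\bar X_nV_{ij}-e^{V_{ij}}+X_i+X_j\big).$$

With $S_n^2$ the sample variance of the $\log X_i$, the elementary estimator

$$\tilde\alpha_n:=\bar X_n+\frac1{S_n^2}\left(\log G_n-\frac{\sum\omega_{ij}V_{ij}}{\sum\omega_{ij}}\right) \tag{2}$$

is within $O_{\mathbb P}(n^{-1})$ of $\hat\alpha_n$. A similar formula in $m$-tuples reaches $O_{\mathbb P}(n^{-m/2})$. Our main result is that none of these rates can be improved.

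That $\psi$ is not elementary does not by itself prove this. The data supply estimates of special functions, since $\mathbb E\log X=\psi(\alpha)$, and (2) shows that the errors of different averages can cancel. We must limit every possible cancellation. The proof has three steps:

1. An error below $n^{-m/2}$ forces a certain kernel to be a finite sum of products of centered kernels.
2. The factors can be rebuilt from the kernel by fixing some of its arguments, so they too are formulas. Here we adapt an argument from the proof of Stillman's conjecture by Erman, Sam and Snowden (2019).
3. The resulting identity yields a nonsingular system of formulas solved by $\mu$.

We know of no earlier lower bound of this form.

Section 2 proves the lower bound, extends it to functions of the sufficient statistic, and gives the matching construction. Sections 3 and 4 treat examples, and Section 5 discusses the scope of the results. Auxiliary lemmas are proved in the appendices.

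## 2 Theory

### 2.1 Setup

We first specify which expressions are allowed.

**Definition 1.** A *library* $\mathcal F$ is a countable set of real-analytic functions on open subsets of Euclidean spaces. It must contain the arithmetic operations, $\exp$, $\log$, $\sin$, $\cos$ and $\arctan$, and be closed under partial differentiation. The smallest such set is the *elementary library*. A *formula over* $C\subseteq\mathbb R$ is a finite composition of members of $\mathcal F$, variables, and constants from $C\cup\mathbb Q$, on the open set where each step is defined. When $C$ is not mentioned, $C=\mathbb R$.

Let $\mathcal X$ be a Borel subset of $\mathbb R^\ell$. A *kernel formula of order $m$* is a function

$$f(x,z)=F(t(x),z),\qquad x\in\mathcal X^m,$$

where $F$ is a vector of formulas and $t$ is an arbitrary measurable map into a Euclidean space. Only the dependence on $z$ is restricted. This class is closed under differentiating in $z$, adding unused arguments and symmetrizing in $x$. For a function $g$ on $\mathcal X^r$, we write $U_ng$ for the average of $g(X_{i_1},\dots,X_{i_r})$ over tuples of distinct indices.

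The observations are iid from $P_\theta$, where $\theta$ lies in an open set $\Theta\subseteq\mathbb R^d$ and $P_\theta$ has density $p_\theta=q(\cdot,\theta)/Z(\theta)$ with respect to a $\sigma$-finite measure. We assume the following throughout.

**(A)** The function $q$ is a positive kernel formula of order one on $\mathcal X\times\Theta$, and $Z$ is analytic. At each $\theta$, the function $s$ and each of its parameter derivatives are locally bounded by functions with finite fourth moment under $P_\theta$. Moreover, $\mathbb E_\theta s=\mu(\theta)$, the information $\mathcal I:=\mathrm{Var}_\theta\,s=\nabla\mu-\mathbb E_\theta\nabla_\theta s$ is nonsingular, and $\hat\theta_n$ is a consistent root of (1).

Every minimal exponential family satisfies (A) on the interior of its natural parameter space. All the $P_\theta$ have the same null sets.

**Definition 2.** Let $f$ be a symmetric kernel formula of order $m$, with $z$ and $f$ in $\mathbb R^k$, and let $\epsilon_n=O(n^{-1/2})$ be deterministic. An *estimator of order $m$* is the vector $\tilde\theta_n=\Pi\tilde z_n$ of the first $d$ coordinates of a selected root of the surrogate equation

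$$U_nf(\cdot,z)=\epsilon_n. \tag{3}$$

It is *stable at* $\theta$ if the following hold under $P_\theta$:

- $\tilde z_n$ solves (3) with probability tending to one and converges in probability to a point $z_0$;
- on a fixed neighborhood of $z_0$, the function $f(x,\cdot)$ is defined for almost every $x$, and it and its derivatives up to order $m+1$ are bounded by a square-integrable function of $x$;
- $J:=\mathbb E_\theta\,\partial_zf(\cdot,z_0)$ is nonsingular.

Stability implies $\mathbb E_\theta f(\cdot,z_0)=0$.

Any formula in finitely many averages has the form (3), with one unknown for each average. Pilot estimates, plug-in steps and a fixed number of Newton steps only add unknowns. The equation $z_k=1/n$ allows finite-sample corrections. Random numbers can be appended to each observation, so simulation of size proportional to $n$ is covered as well. Score matching, Stein estimators with formula test functions, and noise-contrastive estimation with fixed noise and a fixed integer noise ratio all have order one.

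**Definition 3.** The open set $\Theta_{\mathcal F}$ consists of the parameters near which $\mu$ is *implicit*. This means that the coordinates of $\mu(\vartheta)$ are among those of an analytic solution $y(\vartheta)$ of a square system of formulas $G(\vartheta,y)=0$ with $\det\partial_yG\ne0$.

Finally, $\|W_n\|\gtrsim_{\mathbb P}r_n$ means that

$$\lim_{c\downarrow0}\limsup_{n\to\infty}\mathbb P(\|W_n\|\le cr_n)=0.$$

### 2.2 The Lower Bound

**Theorem 1.**

(i) If $\theta\in\Theta_{\mathcal F}$, then the MLE is itself an estimator of order one that is stable at $\theta$.

(ii) Let $\tilde\theta_n$ be any estimator of order $m$. At Lebesgue-almost every $\theta\notin\Theta_{\mathcal F}$ at which it is stable,

$$\|\tilde\theta_n-\hat\theta_n\|\gtrsim_{\mathbb P}n^{-m/2}.$$

The proof uses an algebra that records how averages combine. Fix $P=P_\theta$, and let $H$ be the space of mean-zero functions in $L^2(P)$. For $g\in L^2(P^r)$, define

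$$\Phi_g(b):=\int g(x_1,\dots,x_r)\prod_{i=1}^r(1+b(x_i))\,dP^r,\qquad b\in H.$$

Symmetrizing $g$ or adding unused arguments does not change $\Phi_g$, and $\Phi_{g\otimes g'}=\Phi_g\Phi_{g'}$. These functionals therefore form a commutative algebra $R$.

Call a kernel *canonical* if it is symmetric and integrates to zero in each argument. For symmetric $g$, the Hoeffding decomposition (van der Vaart, 1998, Chapters 11–12) gives canonical kernels $g_l$ on $\mathcal X^l$ such that

$$U_ng=\sum_{l=0}^rU_ng_l,\qquad U_ng_l=O_{\mathbb P}(n^{-l/2}),\qquad \Phi_g(b)=\sum_{l=0}^r\langle g_l,b^{\otimes l}\rangle. \tag{4}$$

Thus $R$ is graded by degree in $b$, and a symmetric kernel with $\Phi_g=0$ vanishes almost everywhere. We write $[a]_l$ for the component of $a\in R$ of degree $l$. For a subalgebra $A$, let $A_+$ consist of its elements with $[a]_0=0$, and let $A_+^2$ consist of the finite sums of products of two such elements. An element belongs to $R_+^2$ exactly when all its components do.

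A *slice* of a symmetric kernel at a list $\xi\in\mathcal X^N$ is obtained by fixing some of its arguments, possibly none, at entries of $\xi$ in distinct positions. Given sets $E_N\subseteq\mathcal X^N$ of full measure, call a list *generic* if it, and almost all its extensions of each length, lie in the corresponding sets $E_N$. The empty list is generic. By Fubini's theorem, so is almost every extension of a generic list.

The first proposition replaces arbitrary factors by slices. Its middle step is a relative version of Erman, Sam and Snowden (2019, Theorem 2.2). A related statement for polynomials in finitely many variables is due to Bik, Draisma, Lampert and Ziegler (2025, Theorem 1.7).

**Proposition 1.** Let $h_1,\dots,h_d\in L^2(P^m)$ be symmetric, with every $\Phi_{h_j}\in R_+^2$. For any full-measure sets $E_N$, there is a generic list $\xi$ with the following property. Each $\Phi_{h_j}$ is a polynomial, without constant or linear terms, in the functionals $\Phi_g-\mathbb Eg$, where $g$ ranges over the slices of $h_1,\dots,h_d$ at $\xi$.

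*Proof.* *Step 1: derivations.* For symmetric $g\in L^2(P^r)$, put

$$\partial_{x,y}\Phi_g:=r\big(\Phi_{g(x,\cdot)}-\Phi_{g(y,\cdot)}\big). \tag{5}$$

For each $b$, the function $x\mapsto r\Phi_{g(x,\cdot)}(b)$ differs by a constant from the gradient of $\Phi_g$ at $b$. Let $b$ run through a countable dense subset of $H$. It follows that each single instance of the following holds for almost every $(x,y)$: independence of the representing kernel, linearity, the Leibniz rule, and $\partial_{x,y}[a]_l=[\partial_{x,y}a]_{l-1}$.

A finitely generated graded subalgebra has a countable basis. Hence, for almost every $(x,y)$, formula (5) defines a derivation of degree $-1$ from that subalgebra into $R$. A nonconstant $a$ has a nonzero gradient in $H$ at some $b$, so $\partial_{x,y}a\ne0$ on a set of positive measure.

Let $\mathcal G$ consist of the $h_j$ and symmetric kernels for the factors in decompositions of the $\Phi_{h_j}$. Shrink the $E_N$ so that all slices of members of $\mathcal G$ are square integrable. We build generic lists $\xi^{(1)},\xi^{(2)},\dots$, each extending the last, starting from the empty list. Let $A^{(i)}$ be generated by the functionals of the slices of the $h_j$ at $\xi^{(i)}$. Let $R^{(i)}$ be generated by the homogeneous components of the functionals of the slices of $\mathcal G$ at $\xi^{(i)}$.

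The part of $R^{(i)}$ in degrees $1,\dots,i$ is finite dimensional. We can therefore append finitely many pairs $(x,y)$, keeping the list generic, whose derivations on $R^{(i)}$ have zero common kernel on that part. This defines $\xi^{(i+1)}$. By (5), these *stage-$i$ derivations* map $A^{(i)}$ into $A^{(i+1)}$ and $R^{(i)}$ into $R^{(i+1)}$.

Put $A:=\bigcup A^{(i)}$ and $R':=\bigcup R^{(i)}$. Then $\Phi_{h_j}\in A\cap (R'_+)^2$. It suffices to prove that $A\cap(R'_+)^2\subseteq A_+^2$, since an element of $A_+^2$ involves only finitely many slices.

*Step 2: a polynomial ring.* Let $B\subseteq R'$ be the graded subalgebra with $B_r:=\{[a]_r:a\in A,\ \deg a\le r\}$. For each $r\ge1$, choose representatives of a basis of $R'_r$ modulo $B_r+((R'_+)^2)_r$. Let $\mathcal E$ be their union, well ordered by nondecreasing degree. Induction on degree shows that $B$ and $\mathcal E$ generate $R'$. We claim that $\mathcal E$ is algebraically independent over $B$.

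Otherwise, some $v\in\mathcal E$ satisfies a nonzero polynomial over the graded algebra $S$ generated by $B$ and the predecessors of $v$. By construction, $v\notin S$, while $S$ contains every element of $R'$ of degree below $\deg v$. Choose a homogeneous relation

$$\sum_{l=0}^ea_lv^l=0,\qquad a_l\in S,\quad a_e\neq0,$$

of least total degree. Necessarily $e\ge1$.

For all large $i$, each stage-$i$ derivation $\partial$ maps $v$ and the $a_l$ into $S$. Indeed, it maps the finitely many elements of $B$ involved into $B$, and it maps the elements of $\mathcal E$ involved into degrees below $\deg v$. Applying $\partial$ gives a relation of smaller degree, whose coefficients must all vanish. In particular,

$$\partial a_e=0\qquad\text{and}\qquad\partial a_{e-1}+ea_e\,\partial v=0.$$

This holds for all derivations of all large stages. Hence $a_e$ is a nonzero constant. The element $a_{e-1}+ea_ev$ is then homogeneous of positive degree and killed by all these derivations, so it is zero. This puts $v$ in $S$, a contradiction.

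Thus $R'$ is a polynomial ring over $B$. Sending $\mathcal E$ to zero gives a graded homomorphism $R'\to B$ that fixes $B$. Consequently $B\cap(R'_+)^2=B_+^2$.

*Step 3: lower-order terms.* Let $a\in A\cap(R'_+)^2$ have degree $r$. Step 2 gives $[a]_r=\sum u_lv_l$, where $u_l,v_l\in B_+$ are homogeneous with degrees summing to $r$. Choose $\tilde u_l,\tilde v_l\in A_+$ with these leading components. Then $a-\sum\tilde u_l\tilde v_l$ lies in $A\cap(R'_+)^2$ and has smaller degree. Induction gives $a\in A_+^2$. ∎

We now apply this to a surrogate equation that is stable at $\theta$, with $z_0=(\theta,\zeta_0)$. For $\eta\in\mathbb R^d$ and $\Lambda\in\mathbb R^{d\times k}$, define

$$h(x;\eta,\Lambda,\zeta):=\Lambda f(x,\theta,\zeta)-\frac1m\sum_{i=1}^ms(x_i,\theta)+\eta. \tag{6}$$

Let $h=(h_1,\dots,h_d)$ denote its value at the base point

$$\eta_0:=\mu(\theta),\qquad\Lambda_0:=-\mathcal I\,\Pi J^{-1},\qquad\zeta=\zeta_0.$$

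This centered kernel describes the linear part of $\mathcal I(\tilde\theta_n-\hat\theta_n)$. We have $\mathbb Ef(\cdot,z_0)=0$, and the columns of $\Lambda_0J=-\mathcal I\Pi$ corresponding to $\zeta$ vanish. Therefore, at the base point,

$$\nabla_{(\eta,\Lambda,\zeta)}\,\mathbb Eh_j=e_{\eta_j}, \tag{7}$$

the unit vector in the direction of $\eta_j$.

**Proposition 2.** For almost every $\theta\notin\Theta_{\mathcal F}$ at which $\tilde\theta_n$ is stable and consistent, some $\Phi_{h_j}$ lies outside $R_+^2$.

*Proof.* Call a vector *implicit over* $C$ if its entries are coordinates of a nonsingular zero of a square system of formulas over $C$. By concatenating systems, this holds as soon as it holds for each entry.

Let $C(\theta,\xi)$ consist of the constants in $f$ and $s$, the coordinates of $\theta$, and the values of the statistics $t$ of $f$ and $s$ on all tuples of distinct positions of $\xi$. By Lemma A.1, we may discard a null set of parameters and assume that, for each $N$ and almost every $\xi\in\mathcal X^N$,

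$$\mu(\theta)\text{ is not implicit over }C(\theta,\xi). \tag{8}$$

Let $E_N$ be a full-measure set on which (8) holds and on which every slice of $f$ is defined near $z_0$ with a square-integrable bound as in Definition 2.

Suppose that all the $\Phi_{h_j}$ lie in $R_+^2$. Proposition 1 gives a generic $\xi$ and identities

$$\Phi_{h_j}-Q_j\big((\Phi_g-c_g)_g\big)=0. \tag{9}$$

Here $g$ ranges over the slices of $h_1,\dots,h_d$ at $\xi$, $c_g=\mathbb Eg$, and every monomial of $Q_j$ has degree at least two.

Now treat $\eta,\Lambda,\zeta$, the numbers $c_g$, and the coefficients of these monomials as a vector $w$ of free variables, whose present value is $w_0$. The kernels $h_j$ and their slices depend on $w$ through (6). Represent the left side of (9) by a kernel $K_j(x;w)$ on some $\mathcal X^M$, writing each product in disjoint arguments and then symmetrizing. This kernel has three properties:

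(a) For almost every $x$, the function $K_j(x;\cdot)$ is a formula over $C(\theta,(\xi,x))$, defined near $w_0$.

(b) For almost every $x$, $K_j(x;w_0)=0$. This follows from (9) and symmetry.

(c) $\mathbb E\,\nabla_wK_j(\cdot\,;w_0)=e_{\eta_j}$.

To see (c), note that $\mathbb EK_j=\mathbb Eh_j-Q_j((\mathbb Eg-c_g)_g)$ for $w$ near $w_0$. The last term vanishes to second order at $w_0$. The square-integrable bounds justify differentiating under the expectation, so (c) follows from (7).

If a subspace does not contain $e_{\eta_j}$, then by (c) the gradient $\nabla_wK_j(x;w_0)$ lies outside it with positive probability. We can therefore append finitely many tuples $x$ satisfying (a) and (b), keeping the list generic, until the span of their gradients contains $e_{\eta_j}$. Do this for each $j$, and call the final list $\xi'$.

We now have formulas over $C(\theta,\xi')$ that vanish at $w_0$ and whose gradients span a space containing every $e_{\eta_j}$. By Lemma A.2, $\eta_0=\mu(\theta)$ is implicit over $C(\theta,\xi')$. This contradicts (8). ∎

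*Proof of Theorem 1.* For (i), combine $G(\vartheta,y)=0$ with (1), replacing $\mu$ by the appropriate coordinates of $y$. In the population Jacobian, the Schur complement of $\partial_yG$ is $-\mathcal I$, so the system is stable.

For (ii), the conclusion is immediate if $\Pi z_0\ne\theta$. Otherwise, take $j$ from Proposition 2 and let $W_n$ be the $j$th coordinate of $\mathcal I(\tilde\theta_n-\hat\theta_n)$. Applying Lemma B.1 to both (1) and (3) gives

$$W_n=U_nh_j-(\Lambda_0\epsilon_n)_j+G(U_n\mathbf u,\epsilon_n)+O_{\mathbb P}(n^{-(m+1)/2}).$$

Here $\mathbf u$ is a finite family of centered kernels, and $G$ is a polynomial without constant or linear terms. Put

$$a:=\Phi_{h_j}+G(\Phi_{\mathbf u},0)\in\Phi_{h_j}+R_+^2.$$

The functional $\Phi_{h_j}$ has components only in degrees $1,\dots,m$ and lies outside $R_+^2$. Hence

$$[a]_r\notin R_+^2\quad\text{for some }1\le r\le m. \tag{10}$$

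In particular $[a]_r\neq0$, and Lemma B.2 gives $|W_n|\gtrsim_{\mathbb P}n^{-r/2}\ge n^{-m/2}$. ∎

An estimator is best regular exactly when it is within $o_{\mathbb P}(n^{-1/2})$ of the MLE (van der Vaart, 1998, Lemma 8.14). The case $m=1$ therefore says that efficient estimation from sample means is possible only where $\mu$ is implicit, up to a null set.

The bound also limits what can be achieved when the parameter moves with the sample size.

**Corollary 1.** Suppose that $\Theta_{\mathcal F}$ is empty and that $\tilde\theta_n$ has order $m$ and is stable almost everywhere. Let $\theta^*$ be a boundary point of $\Theta$, possibly at infinity. For every scale $\sigma:\Theta\to(0,\infty)$ and every $\rho_n\to\infty$, there is a sequence $\theta_n\to\theta^*$ along which

$$\rho_nn^{m/2}\,\|\tilde\theta_n-\hat\theta_n\|/\sigma(\theta_n)\to\infty\quad\text{in probability.}$$

*Proof.* Choose $\theta^{(l)}\to\theta^*$ at which Theorem 1(ii) holds. There are increasing $n_l$ such that, under $\theta^{(l)}$ and for $n\ge n_l$, the corresponding quantity exceeds $l$ with probability at least $1-1/l$. Set $\theta_n=\theta^{(l)}$ for $n_l\le n<n_{l+1}$. ∎

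### 2.3 Distance from the Sufficient Statistic

An estimator could differ from the MLE by being better, for example by having less bias. The next theorem shows that the gap in Theorem 1 is a real loss. Consider a minimal exponential family $q(x,\theta)=q_0(x)e^{\theta^\top T(x)}$, and write $\bar T_n:=U_nT$.

**Theorem 2.** Suppose that, for some $n$, the law of $\bar T_n$ has a nonzero absolutely continuous component. Let $\tilde\theta_n$ have order $m$. At almost every $\theta\notin\Theta_{\mathcal F}$ at which it is stable and consistent,

$$\|\tilde\theta_n-\rho_n(\bar T_n)\|\gtrsim_{\mathbb P}n^{-m/2}$$

for every sequence of measurable functions $\rho_n$. In particular, if $\tilde\theta_n$ has finite variance, Rao–Blackwellization reduces its mean squared error by at least $cn^{-m}$, for some $c>0$ and all large $n$.

*Proof.* Take $W_n$, $a$ and $r$ from the preceding proof. We show that $[a]_r$ is not a polynomial in the linear functionals $\Phi_{T_l-\mu_l}$. For $r\ge2$ this follows from (10). For $r=1$ we have $[a]_1=[\Phi_{h_j}]_1\ne0$, so it suffices to show that its kernel is orthogonal to $T-\mu$.

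Near any pair $(\theta,z_0)$ at which the estimator is stable, $M(\vartheta,z):=\mathbb E_\vartheta f(\cdot,z)$ is continuously differentiable by the Cauchy–Schwarz inequality. Its nearby zeros form a $C^1$ graph $z(\vartheta)$, and countably many such graphs cover all these pairs. The derivative of the $C^1$ map $\Pi z(\vartheta)-\vartheta$ vanishes at almost every point of its zero set. After discarding a null set, we may thus assume that $\Pi z'(\theta)$ is the identity. Since $\partial_\vartheta M=-Jz'$,

$$\partial_\vartheta\,\mathbb E_\vartheta h\,\big|_{\vartheta=\theta}=\Lambda_0\,\partial_\vartheta M-\nabla\mu=\mathcal I\,\Pi z'-\mathcal I=0.$$

The entries on the left are $[\Phi_{h_j}]_1(T_l-\mu_l)$, which proves the orthogonality.

Lemma B.3 now shows that $W_n$ stays at distance of order at least $n^{-r/2}$ from every function of $\bar T_n$. With probability tending to one, the MLE is such a function, so the first claim follows. For the second, take $\rho_n(\bar T_n)=\mathbb E[\tilde\theta_n\mid\bar T_n]$. The reduction in mean squared error is then $\mathbb E\|\tilde\theta_n-\rho_n(\bar T_n)\|^2$. ∎

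### 2.4 A Matching Construction

For the upper bound we add one assumption.

**(B)** The set $\mathcal X\subseteq\mathbb R^\ell$ is open, densities are with respect to Lebesgue measure, and $q$ and its parameter derivatives are jointly continuous. There is a positive probability density $p_*$ such that $q(\cdot,\vartheta)/p_*$ and each of its parameter derivatives are bounded, locally in $\vartheta$, by functions in $L^2(p_*)$. There is a pilot estimator $\check\theta_n$ of order one that is stable and consistent everywhere.

The construction uses sums of observations modulo one as integration nodes, a device that goes back to Bakhvalov (1964). Its use of degenerate U-statistics is related to the higher-order influence functions of Robins et al. (2008), and the final iteration is of the kind studied by Robinson (1988).

Fix a cube $\mathcal K=x_0+\delta[0,1]^\ell\subset\mathcal X$, put $u(x):=(x-x_0)/\delta$, and let $\Psi$ carry the uniform law on $[0,1)^\ell$ to $p_*$. For $x\in\mathcal X^m$, define

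$$y(x):=\Psi\Big(\sum_{i=1}^mu(x_i)\bmod1\Big),\qquad\omega(x,\vartheta):=\frac{q(y(x),\vartheta)}{p_*(y(x))}\prod_{i=1}^m\frac{1_{\mathcal K}(x_i)}{q(x_i,\vartheta)}.$$

The surrogate for $\mu$ is

$$\tilde\mu_n(\vartheta):=\frac{U_n\big[\omega(\cdot,\vartheta)\,s(y(\cdot),\vartheta)\big]}{U_n\,\omega(\cdot,\vartheta)}.$$

Let $\check{\mathcal I}_n$ be the sample covariance of the $s(X_i,\check\theta_n)$. Starting from $\vartheta_0:=\check\theta_n$, set

$$\vartheta_{i+1}:=\vartheta_i+\check{\mathcal I}_n^{-1}\big(U_ns(\cdot,\vartheta_i)-\tilde\mu_n(\vartheta_i)\big),\qquad\tilde\theta_n:=\vartheta_{m-1}. \tag{11}$$

Where this expression is undefined, give the estimator a fixed value.

**Theorem 3.** Under (B), the estimator (11) has order $m$. At every $\theta\in\Theta$ it is stable and satisfies

$$\|\tilde\theta_n-\hat\theta_n\|=O_{\mathbb P}(n^{-m/2}).$$

*Proof.* If any one $x_i$ is uniform on $\mathcal K$, then $y(x)$ has density $p_*$, whatever the other arguments are. On $\mathcal K$, the functions $p_\theta$ and $1/q$ and the parameter derivatives of $1/q$ are bounded, locally in the parameter. Since $qs=\nabla_\vartheta q$, assumption (B) provides square-integrable local bounds for $\omega$, $\omega s$ and their derivatives. Also $\mathbb E_\theta\,\omega(\cdot,\theta)=\delta^{\ell m}Z(\theta)^{1-m}>0$.

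Define

$$\kappa(x,\vartheta):=\omega(x,\vartheta)\big(s(y(x),\vartheta)-\mu(\vartheta)\big),\qquad\kappa_0(x,\vartheta):=\kappa(x,\vartheta)\prod_{i=1}^m\frac{q(x_i,\vartheta)}{q(x_i,\theta)}.$$

Integrating $\kappa_0$ against $P_\theta$ in one argument gives a multiple of $\int q(y,\vartheta)(s(y,\vartheta)-\mu(\vartheta))\,dy=0$. So $\kappa_0(\cdot,\vartheta)$ and its derivatives in $\vartheta$ are canonical under $P_\theta$.

By the Leibniz rule, a derivative of $\kappa$ of order $l<m$ at $\vartheta=\theta$ is a sum of terms, each a canonical kernel times a bounded function of at most $l$ arguments. Such a term integrates to zero in each of at least $m-l$ arguments. Its Hoeffding components of order below $m-l$ therefore vanish, and its average is $O_{\mathbb P}(n^{-(m-l)/2})$.

Now let $\vartheta_n=\theta+O_{\mathbb P}(n^{-1/2})$ be any random sequence. Taylor's theorem, with a remainder of order $m$, gives $U_n\kappa(\cdot,\vartheta_n)=O_{\mathbb P}(n^{-m/2})$. Hence

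$$\tilde\mu_n(\vartheta_n)-\mu(\vartheta_n)=O_{\mathbb P}(n^{-m/2}).$$

Put $e_i:=\vartheta_i-\hat\theta_n$. We have $e_0=O_{\mathbb P}(n^{-1/2})$ by Lemma B.1, and $\check{\mathcal I}_n=\mathcal I+O_{\mathbb P}(n^{-1/2})$ by (A). Whenever $e_i=O_{\mathbb P}(n^{-1/2})$,

$$U_ns(\cdot,\vartheta_i)-\mu(\vartheta_i)=-\big(\mathcal I+O_{\mathbb P}(n^{-1/2})\big)e_i.$$

Thus $e_{i+1}=O_{\mathbb P}(n^{-1/2})\,e_i+O_{\mathbb P}(n^{-m/2})$, and $m-1$ steps give the stated rate.

Finally, add to the pilot's system one unknown for each average and each iterate. Each new unknown is given explicitly in terms of earlier ones. The Jacobian is block triangular with nonsingular diagonal blocks, so the estimator is stable. ∎

**Corollary 2.** Consider a minimal exponential family of Lebesgue densities on a connected open set, with $q_0>0$ and $T$ analytic. Then (B) holds. If $\Theta_{\mathcal F}$ is empty, $n^{-m/2}$ is the exact optimal rate for estimators of order $m$.

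*Proof.* Take $p_*=\sum_j2^{-j}p_{\theta_j}$ with $\{\theta_j\}$ dense in $\Theta$. For each $\theta$, some $2\theta-\theta_j$ lies in $\Theta$, which gives the required bounds.

For the pilot we use weighted score matching (Hyvärinen, 2007). With $\chi:=1_{\mathcal K}\prod_iu_i^2(1-u_i)^2$, solve

$$U_n\big[\operatorname{div}(\chi\nabla_xT_j)+\chi\nabla_xT_j\cdot\nabla_x\log q(\cdot,\vartheta)\big]=0,\qquad j=1,\dots,d.$$

This system is linear in $\vartheta$, and integration by parts shows that it has mean zero at $\theta$. Its population matrix $\mathbb E[\chi\nabla_xT_j\cdot\nabla_xT_l]$ is positive definite by minimality and analyticity. Now apply Theorems 1 and 3. ∎

When $q$, $p_*$, $\Psi$ and the pilot are elementary, (11) is elementary in the data as well, apart from indicators and fractional parts.

## 3 Worked Example: the Gamma Distribution

### 3.1 Fixed Parameters

To apply the lower bound we must show that $\Theta_{\mathcal F}$ is empty. Call a library *differentially algebraic* if it is generated by the arithmetic operations and by functions on intervals that satisfy algebraic differential equations. The elementary library has this property. It keeps the property if we add the error function, Lambert's function, or Bessel functions of fixed order.

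**Lemma 1.** For a differentially algebraic library, every implicit function of one variable satisfies an algebraic differential equation.

*Proof.* Let $y(\vartheta)$ solve a nonsingular system $G=0$ on an interval. Form the field generated over $\mathbb R$ by $\vartheta$, $y(\vartheta)$ and all $\phi^{(i)}(v(\vartheta))$, where $\phi(v)$ runs through the finitely many applications of one-variable library functions in $G$. Each application contributes finite transcendence degree. The field is closed under differentiation, by the chain rule and $y'=-(\partial_yG)^{-1}\partial_\vartheta G$. The successive derivatives of any element are therefore algebraically dependent. ∎

By Hölder (1887), $\Gamma$ satisfies no algebraic differential equation. Since $\Gamma'=\psi\Gamma$, neither does $\psi$. In the gamma model, one coordinate of $\mu$ is $\psi(\alpha)-\log\beta$. Fixing $\beta$ shows that $\Theta_{\mathcal F}$ is empty for every differentially algebraic library, whether or not the rate is known.

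Theorems 1 and 2 therefore apply. For Theorem 3, work with $\log X_i$ and take $\mathcal K=[0,1]$, the Cauchy density $p_*$, $\Psi(u)=\tan(\pi u)$, and the moment estimator as pilot. For unit rate and $m=2$ this gives (2).

### 3.2 Coupled Asymptotics

With unit rate, Teplitsky and Zimmerman (2026) show that $1/2+G_n$ agrees with the MLE to first order when $\alpha_n^3/n\to\infty$. After a rescaling, (11) attains the optimal rate without any such condition.

Put $L:=\lceil\bar X_n^{1/2}\rceil$ and $Y_i:=L\log(X_i/L^2)$. For fixed $L$, the $Y_i$ have unnormalized density

$$q_L(y,\eta)=\exp\big(\eta y-L^2(e^{y/L}-1-y/L)\big),\qquad\eta:=\alpha/L-L.$$

Apply (11) to this model, with $\mathcal K$, $p_*$ and $\Psi$ as above and pilot $\bar X_n/L-L$. Set $\tilde\alpha_n:=L(L+\tilde\eta_n)$. Ceilings and indicators are elementary formulas away from their jumps. This estimator therefore has order $m$ and is stable whenever $\sqrt\alpha$ is not an integer.

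**Proposition 3.** Along every sequence $\alpha_n\ge1$,

$$|\tilde\alpha_n-\hat\alpha_n|=O_{\mathbb P}\big(\sqrt{\alpha_n}\,n^{-m/2}\big).$$

For a differentially algebraic library, no estimator of order $m$ that is stable almost everywhere satisfies this bound, along all sequences $\alpha_n\to\infty$, with $n^{-m/2}$ replaced by a fixed sequence of smaller order.

*Proof.* The second statement is Corollary 1.

For the first, $|\bar X_n^{1/2}-\sqrt{\alpha_n}|\le|\bar X_n-\alpha_n|/\sqrt{\alpha_n}=O_{\mathbb P}(n^{-1/2})$. With probability tending to one, $L$ is thus one of at most five positive integers within distance $2$ of $\sqrt{\alpha_n}$. It suffices to treat deterministic $L_n$ in this range. Then $|\eta_n|\le8$, $L_n\le3\sqrt{\alpha_n}$, and the pilot is unbiased with variance at most $9/n$.

Passing to subsequences, assume that $\eta_n\to\eta_*$ and that $L_n$ is either constant or tends to infinity. In the second case, $\log q_{L_n}(y,\eta)\to\eta y-y^2/2$ locally uniformly. In both cases, concavity in $y$ gives constants $c,C>0$ such that, for large $n$ and $\eta$ near $\eta_*$,

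$$q_{L_n}(y,\eta)\le Ce^{-c|y|}\ \text{ on }\mathbb R,\qquad q_{L_n}(y,\eta)\ge c\ \text{ on }[0,1].$$

All the moments and derivatives of $\mu$ used in the proof of Theorem 3 are then bounded, and $Z$ and $\mathcal I$ are bounded away from zero. That proof gives $\tilde\eta_n-\hat\eta_n=O_{\mathbb P}(n^{-m/2})$. Multiplying by $L_n$ completes the argument. ∎

## 4 Additional Examples

### 4.1 Beta and Dirichlet Distributions

Here $\mu_1-\mu_2=\psi(\alpha_1)-\psi(\alpha_2)$. Fixing all coordinates except $\alpha_1$ shows that $\Theta_{\mathcal F}$ is empty for every differentially algebraic library. The exact rate is $n^{-m/2}$, and Theorem 2 applies. An elementary estimator attaining the rate uses the coordinates $\log(X_j/X_d)$, a product of Cauchy densities for $p_*$, and a moment pilot.

### 4.2 Zeta Distribution

In this model $\mu=\zeta'/\zeta$. The zeta function satisfies no algebraic differential equation (Ostrowski, 1920), so neither does its logarithmic derivative. Theorem 1(ii) and Corollary 1 therefore apply for every differentially algebraic library. The model is discrete, so Theorems 2 and 3 do not cover it.

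### 4.3 von Mises Distribution

In natural parameters, $\mu(\theta)=A(\|\theta\|)\,\theta/\|\theta\|$, where $A(\kappa)=I_1(\kappa)/I_0(\kappa)=iJ_0'(i\kappa)/J_0(i\kappa)$. Jaoui and Kirby (2025, Corollary 5.11) prove that $J_0$ and $J_0'$ are exponentially algebraically independent over $\mathbb C(z)$. That is, $z$, $J_0(z)$ and $J_0'(z)$ satisfy no nontrivial relation implicitly defined from elementary functions.

Hence $A$ is not implicit on any interval. Restricting $\mu$ to a ray shows that $\Theta_{\mathcal F}$ is empty for the elementary library. The exact rate is again $n^{-m/2}$, attained with uniform $p_*$. If $I_0$ is added to the library, Theorem 1(i) applies instead.

### 4.4 Generalized Pareto Distribution

With known threshold and positive shape, the normalizing constant is elementary, so $\Theta_{\mathcal F}=\Theta$ and there is no barrier. The dichotomy thus depends on the normalizing constant, and not on whether the likelihood equation can be solved explicitly.

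## 5 Discussion

In the continuous exponential families above, the order of the averages determines what a formula can achieve. One extra observation changes the mean squared error by about $n^{-2}$. By Theorem 2, an estimator of order $m$ therefore gives up the equivalent of at least $cn^{2-m}$ observations. For sample means this is a fixed fraction of the data. Pairs allow efficiency but leave a positive deficiency, and agreement with the MLE through order $n^{-1}$ first becomes possible with triples.

The null set in Theorem 1 cannot be removed. Replacing $\mu$ by its Taylor polynomial of degree $m$ at a chosen point gives an estimator of order one with error $O_{\mathbb P}(n^{-(m+1)/2})$ at that point.

The lower bounds concern the class in Definition 2. They do not cover spacings, shrinking bandwidths, a growing number of iterations, or sums whose terms depend on the index $i$. Some restriction of this kind is necessary, since a sum over $i\le n$ can evaluate $\mu$ by quadrature without using the data. The construction in Theorem 3 is meant to establish the exponent. It uses about $n^m$ terms, and we have not optimized its constants or studied its finite-sample behavior.

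Two questions remain. One is whether the lower bound persists for singular systems and for kernels of infinite variance. The other is how fast the best constant in front of $n^{-m/2}$ decreases with the length of the formula.

## Appendix A. Implicit Numbers

**Lemma A.1.** Let $C_0$ be finite, and for each $N$ let $\tau_N$ be a measurable map from $\mathcal X^N$ to a Euclidean space. The following holds for almost every $\theta\notin\Theta_{\mathcal F}$. For all $N$ and almost every $\xi\in\mathcal X^N$, the vector $\mu(\theta)$ is not implicit over $C_0$ together with the coordinates of $\theta$ and $\tau_N(\xi)$.

*Proof.* Fix $N$. There are countably many systems $G(\theta,c,y)$ of formulas over $C_0$ that are square in $y$. By the analytic implicit function theorem and second countability, their nonsingular zeros are covered by countably many graphs of analytic maps $y(\theta,c)$. Each is defined on a product of open balls $V\times V'$ with $V\subseteq\Theta$.

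If $\mu(\theta)$ is implicit, it therefore equals $\gamma(\theta,\tau_N(\xi))$ for one of countably many maps $\gamma$ formed from coordinates of these $y$. For fixed $c\in V'$, the analytic map $\mu-\gamma(\cdot,c)$ either has a null zero set or vanishes on $V$. In the second case $V\subseteq\Theta_{\mathcal F}$. Fubini's theorem and a countable union complete the proof. ∎

The next argument follows the method of Wilkie (2008).

**Lemma A.2.** Suppose that some formulas over $C$ vanish at $w_0$, and that the span of their gradients at $w_0$ contains the first coordinate vector. Then the first coordinate of $w_0$ is implicit over $C$.

*Proof.* Let $\mathfrak I$ be the set of all formulas over $C$ that are defined and vanish at $w_0$. Choose $G_1,\dots,G_p\in\mathfrak I$ whose gradients at $w_0$ form a basis for the span of all gradients of members of $\mathfrak I$. Split the variables as $(u,v)$ so that $\partial_uG(w_0)$ is invertible, and solve $G=0$ locally as $u=u(v)$.

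The operators

$$V_i:=\partial_{v_i}-\big((\partial_uG)^{-1}\partial_{v_i}G\big)\cdot\partial_u$$

preserve formulas over $C$ defined at $w_0$. On the graph of $u$, they act as differentiation in $v_i$. Since $V_iG=0$, we have $V_ig\in\mathfrak I$ whenever $\nabla g(w_0)$ lies in the span of the $\nabla G_l(w_0)$. This applies to $g=w_1$ and to every $g\in\mathfrak I$.

By induction, all derivatives of positive order of $w_1$ along the graph vanish at $w_0$. By analyticity, $w_1$ is locally constant on the graph. In particular, it is one of the variables $u$. Choose a nearby rational point $v'$. Then $u(v')$ is a nonsingular zero of $G(\cdot,v')$, a system over $C$, and has the required number as a coordinate. ∎

## Appendix B. Probabilistic Lemmas

**Lemma B.1.** Let $f$ be smooth in $z$ and satisfy the stability conditions of Definition 2. It need not be a formula. Let $\mathbf u$ list the centered kernels $\partial_z^\alpha f(\cdot,z_0)-\mathbb E\,\partial_z^\alpha f(\cdot,z_0)$ for $|\alpha|\le m$. Then

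$$\tilde z_n-z_0=J^{-1}\big(\epsilon_n-U_nf(\cdot,z_0)\big)+G(U_n\mathbf u,\epsilon_n)+O_{\mathbb P}(n^{-(m+1)/2}),$$

where $G$ is a polynomial map without constant or linear terms.

*Proof.* Near the origin, the polynomial equation

$$\sum_{|\alpha|\le m}\big(\mathbb E\,\partial_z^\alpha f(\cdot,z_0)+v_\alpha\big)\,\delta^\alpha/\alpha!=\epsilon$$

has a unique analytic solution $\delta=\Gamma(v,\epsilon)$, with linear part $J^{-1}(\epsilon-v_0)$. By Taylor's theorem, $\delta_n:=\tilde z_n-z_0$ solves this equation with $v=U_n\mathbf u=O_{\mathbb P}(n^{-1/2})$ and $\epsilon=\epsilon_n+O_{\mathbb P}(\|\delta_n\|^{m+1})$. Since $\delta_n\to0$ in probability, it follows that $\delta_n=O_{\mathbb P}(n^{-1/2})$. Now expand $\Gamma$ to degree $m$. ∎

**Lemma B.2.** Let $W_n=G(U_n\mathbf u,\epsilon_n)+O_{\mathbb P}(n^{-(m+1)/2})$, where $G$ is any polynomial, $\mathbf u$ is a finite family of symmetric square-integrable kernels, and $\epsilon_n=O(n^{-1/2})$ is deterministic. Put $a:=G(\Phi_{\mathbf u},0)$. If $[a]_r\ne0$ for some $1\le r\le m$, then $|W_n|\gtrsim_{\mathbb P}n^{-r/2}$.

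*Proof.* Partition the indices into blocks $\mathcal B_1,\dots,\mathcal B_r$ whose sizes differ by at most one. Let $X_1',\dots,X_n'$ be an independent copy of the sample. Let $\Delta_i$ denote the change in a statistic when block $i$ is replaced by its copy, and put $\Delta_S:=\prod_{i\in S}\Delta_i$ and $\Delta:=\Delta_{\{1,\dots,r\}}$. Define the signed measures

$$D_i:=\frac1n\sum_{l\in\mathcal B_i}(\delta_{X_l'}-\delta_{X_l}).$$

For any $a\in R$, let $g$ be the canonical kernel of $[a]_{|S|}$ and set $a^S:=|S|!\int g\prod_{i\in S}dD_i$. Orthogonality gives

$$\mathbb E(a^S)^2=|S|!^2\,\|g\|^2\prod_{i\in S}\frac{2|\mathcal B_i|}{n^2}=O(n^{-|S|}). \tag{12}$$

Say that a statistic $W$ *represents* $a$ if $\Delta_SW=a^S+O_{\mathbb P}(n^{-(|S|+1)/2})$ for every $S$, including the empty set.

The average $U_nu$ represents $\Phi_u$. Indeed, in (4), $\Delta_S$ kills the terms of order below $|S|$. It sends the term of order $|S|$ to $(1+O(1/n))\Phi_u^S$, and the remaining terms lie within the error. The sequence $\epsilon_n$ represents zero.

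Representation is preserved by linear combinations. It is also preserved by products, because

$$\Delta_S(WW')=\sum_{S_1\cup S_2=S}\Delta_{S_1}W\,\Delta_{S_2}W'\qquad\text{and}\qquad(aa')^S=\sum_{S_1\sqcup S_2=S}a^{S_1}a'^{\,S_2},$$

and the terms with overlapping $S_1,S_2$ lie within the error by (12). Thus $G(U_n\mathbf u,\epsilon_n)$ represents the functional $a$ in the statement. Since $r\le m$,

$$n^{r/2}\Delta W_n=Y_n+o_{\mathbb P}(1),\qquad Y_n:=n^{r/2}a^{\{1,\dots,r\}}. \tag{13}$$

Expand the kernel $g$ of $[a]_r$ in an orthonormal basis of $H$. The central limit theorem for finite truncations, with (12) controlling the tails, gives

$$Y_n\xrightarrow{d}Y:=r!\sum g_{j_1\dots j_r}Z_{1j_1}\cdots Z_{rj_r},$$

where the $Z_{ij}$ are independent $\mathcal N(0,2/r)$ variables. Given the $Z_{ij}$ with $i\ge2$, the variable $Y$ is Gaussian. Its conditional variance is almost surely positive, by induction on $r$. Hence $Y$ has no atoms.

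Finally, we use the decoupling inequality of Costello, Tao and Vu (2006), which follows from one application of Cauchy–Schwarz per block. The probability that an event holds for all $2^r$ versions of the sample is at least the $2^r$th power of its probability. Therefore

$$\mathbb P(|W_n|\le cn^{-r/2})^{2^r}\le\mathbb P(n^{r/2}|\Delta W_n|\le2^rc). \tag{14}$$

The upper limit of the right side is at most $\mathbb P(|Y|\le2^rc)$, which tends to zero with $c$. ∎

**Lemma B.3.** In the setting of Lemma B.2 and Theorem 2, suppose that $[a]_r$ is not a polynomial in the $\Phi_{T_l-\mu_l}$. Then $|W_n-\rho_n(\bar T_n)|\gtrsim_{\mathbb P}n^{-r/2}$ for all measurable real functions $\rho_n$.

*Proof.* Let $\Sigma_n$ list the sums of $n^{-1/2}(T-\mu)$ over each block and each copied block. Then $n^{r/2}\Delta\rho_n(\bar T_n)=\phi_n(\Sigma_n)$ for some measurable $\phi_n$. Inequality (14) holds for any statistic. By (13), it therefore suffices to prove that $|Y_n-\phi_n(\Sigma_n)|\gtrsim_{\mathbb P}1$.

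Choose the basis of $H$ so that its first $d$ vectors span the coordinates of $T-\mu$. By hypothesis and symmetry, some nonzero coefficient of $g$ has $j_1>d$. The pair $(Y_n,\Sigma_n)$ converges in law to $(Y,\Sigma)$, where the $Z_{1j}$ with $j>d$ are independent of $\Sigma$ and all the other $Z_{ij}$. Conditioning on the latter variables shows, as before, that the law of $Y$ given $\Sigma$ almost surely has no atoms. Hence

$$\varepsilon(c):=\mathbb E\sup_y\mathbb P(|Y-y|\le2c\mid\Sigma)\to0\qquad\text{as }c\downarrow0.$$

For $0<\delta<1$, obtain $(Y_n^\delta,\Sigma_n^\delta)$ by deleting the last $\lfloor\delta|\mathcal B_i|\rfloor$ terms from each block sum. This pair converges jointly with $(Y_n,\Sigma_n)$, to $(Y^\delta,\Sigma^\delta)$ say. By orthogonality, $\|Y_n-Y_n^\delta\|_2\le C\sqrt\delta$, and the same bound holds in the limit.

The vector $\Sigma_n-\Sigma_n^\delta$ is independent of $(Y_n^\delta,\Sigma_n^\delta)$. It converges in total variation to the nondegenerate Gaussian vector $\Sigma-\Sigma^\delta$. This is Prokhorov's theorem: standardized iid sums converge in total variation if some convolution power has a nonzero absolutely continuous component (see Bally and Caramellino, 2016).

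Let $\chi$ be a $1/c$-Lipschitz function between the indicators of $[-c,c]$ and $[-2c,2c]$. By Gaussian smoothing, the functions

$$(y,\sigma)\mapsto\mathbb E\,\chi\big(y-\phi_n(\sigma+\Sigma-\Sigma^\delta)\big)$$

are bounded and Lipschitz, uniformly in $n$. Weak convergence is uniform over such a class, so

$$\mathbb E\chi\big(Y_n^\delta-\phi_n(\Sigma_n)\big)-\mathbb E\chi\big(Y^\delta-\phi_n(\Sigma)\big)\to0.$$

Restoring the deleted terms gives

$$\limsup_n\mathbb P\big(|Y_n-\phi_n(\Sigma_n)|\le c\big)\le\varepsilon(c)+2C\sqrt\delta/c.$$

Let $\delta\downarrow0$ and then $c\downarrow0$. ∎
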